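\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ag}{\mathbf{I}}
\newcommand{\Act}{\mathbf{A}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\tot}{\leftrightsquigarrow}
\newcommand{\tow}{\operatorname{tow}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{From cycles to towers:\\ A sharp $\log^*$ gap for finite games modulo epistemic bisimulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wang compute the runs of an imperfect information game level by level, assuming synchronous perfect recall, and ask whether the computation always enters a cycle modulo epistemic bisimulation. It need not, and we determine how narrowly it can fail to. For a finite game with finite initial uncertainty, let $t(n)$ be the number of information sets in the bisimulation contraction of level $n$. Either the levels are eventually periodic, or $\max_{m\le n}t(m)\ge\log^*n-O(1)$. Our main result is a two-player game whose levels never become periodic, although $t(n)\le\log^*n+6$ for all $n$. The gap is therefore sharp up to an additive constant. If bisimulations must preserve the game state as well, the slowest unbounded growth for two players lies between $\Omega(\sqrt{\log n})$ and $O(\log n)$.
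\end{abstract}

\section{Introduction}

\subsection{Regular and almost regular runs}

\citet{LW15} distinguish the rules of a game from its runs. The rules form a graph, possibly with cycles, which says who may move and what each player is told. The runs are obtained by updating an initial epistemic model again and again. This yields a sequence $\M_0,\M_1,\M_2,\dots$, in which the \emph{level} $\M_n$ describes what the players know after $n$ moves. A level may be exponentially large, but for epistemic purposes it can be replaced by its bisimulation contraction. Their paper ends by asking whether the sequence is always \emph{regular}, that is, eventually periodic modulo epistemic bisimulation.

A negative answer is to be expected from the coordinated attack problem \citep{HM90}, where each further message lengthens a chain of indistinguishable histories. That failure is easy to notice, since the contracted models grow steadily. One might still hope to keep a weak form of regularity: perhaps a finite game whose contracted levels stay very small, say of size $O(\log\log n)$, has to cycle. We find the exact extent to which this is true.

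Let $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$, and let $\log^*n$ be the least $k$ with $\tow(k)\ge n$. Write $t(n)$ for the number of information sets in the contraction of $\M_n$, summed over the players. For finite games with finite initial models we prove the following.
\begin{itemize}
\item \emph{Lower bound.} If the runs are not regular, then $\max_{m\le n}t(m)\ge\log^*n-c$ for all $n$, where $c$ depends only on the numbers of states and players (Theorem~\ref{th.gap}).
\item \emph{Matching example.} There is a two-player game with a single initial world whose runs are not regular and satisfy $t(n)\le\log^*n+6$ for all $n$ (Theorem~\ref{th.main}).
\end{itemize}

In the example the players alternate and see only their own moves. Until the game ends, they are told nothing except whose turn it is. Counting two moves as one round, the contracted model at the end of a round evolves as follows.
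\begin{center}
\begin{tabular}{l|c}
rounds played & information sets\\ \hline
$1$ to $5$ & $7$\\
$6$ to $71$ & $8$\\
$72$ to $2\,516\,582\,399$ & $9$\\
$2\,516\,582\,400$ to beyond $2^{838\,860\,803}$ & $10$
\end{tabular}
\end{center}
Within each row the contracted model does not change at all, so the computation appears to have reached a cycle. Yet the table has infinitely many rows.

These statements concern the standard bisimulation, which preserves the atomic propositions. Li and Wang also use the finer $\G$-bisimulation, which preserves the game state, and their question can be read in that sense too. The answer is then on a different scale. For two players we prove a lower bound of $\Omega(\sqrt{\log n})$ and give a non-regular example with $O(\log n)$ information sets (Theorems~\ref{th.gapG} and~\ref{th.log}). We do not close this second gap.

\subsection{The ideas behind the construction}

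The lower bound is a pumping argument. Most of the work goes into the example, where we must bound the distinctions made by \emph{all} epistemic formulas, among \emph{all} plays of a given length. The players privately write words. A few of these words are binary counters of enormous period, and the others are meaningless. Two ideas keep the contraction small.

First, we let types arise from what a player \emph{rules out}. A player holding a meaningless word considers every type of her opponent possible, so all such words collapse into four types. The meaningful words form families $X_1,X_2,\dots$, and a player holding a word of $X_{k+1}$ stands out because she knows that the other word is not in $X_k$.

Second, we make the passage from $X_k$ to $X_{k+1}$ \emph{reversible}. Ruling out is symmetric. Once $X_{k+1}$ has become definable, so has the set of words which rule it out. Unwanted members of that set would form a new type, which could produce further types in turn. We prevent this by keeping two counters in each word, with numbers of digits governed by
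\[
\ell_{k+1}=\ell_k2^{\ell_k}+\ell_{k-1}.
\]
This recurrence can be solved for $\ell_{k-1}$ as well as for $\ell_{k+1}$, and one finite automaton can test both directions. As a result, each exponential costs exactly one type.

\subsection{Related work}

\begin{itemize}
\item Non-regularity itself is a known phenomenon. \citet{BM14} present coordinated attack as a finite game graph, and \citet{Sad06} refutes van Benthem's Finite Evolution Conjecture for iterated product update. Our concern is the least possible rate of growth.
\item \citet{KR17} run a binary counter by iterating a finite multi-pointed action model. The used part of their tape grows logarithmically, which is the slowest unbounded growth under iterated update that we know of in the literature. Section~\ref{sec.state} also uses a binary counter. A run model, however, contains every legal play, so we must also make the incorrect computations collapse.
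\item That knowledge of bounded depth can be maintained by a finite automaton of tower size is due to \citet{Mey98}. Lemma~\ref{lem.update} is a version of this fact, and our lower bounds follow from it by counting.
\item Checking a long counter against all shifts of a shorter one is the method of \citet{Sto74}. Non-elementary lower bounds for model checking knowledge under perfect recall appear in \citet{MS99}. Such arguments control the meaning of selected formulas, and do not bound the size of the contracted model. We obtain that bound from the two ideas above. The form of our recurrence is borrowed from Feistel ciphers.
\item \citet{BB15} represent synchronous relations on words by two-player games. We adapt this representation. To dispense with a move of nature we use jointly controlled lotteries, as in \citet{AM95}.
\end{itemize}

\paragraph{Structure of the paper} Section~\ref{sec.def} recalls the framework and defines types. Section~\ref{sec.gap} proves the lower bounds. Section~\ref{sec.main} constructs the main example, and Section~\ref{sec.state} the example for $\G$-bisimulation. Section~\ref{sec.con} lists what remains open.

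\section{Runs and types}\label{sec.def}

We begin with the framework of \citet{LW15}. Let $\Ag$ be a finite non-empty set of players. Let $\Act$ be a finite set of actions, partitioned into sets $A_i$ for $i\in\Ag$. Let $\BP$ be a finite set of information pieces, containing a piece $p^a$ for each action $a$.

\begin{definition}[Finite system]
A \emph{finite system} $(\G,\M,\U)$ has three parts.
\begin{itemize}
\item The \emph{game structure} $\G=(S,R,O)$ has a finite set $S$ of states, a partial function $R:S\times\Act\to S$ and a function $O:S\times\Ag\to2^{\BP}$. An action $a$ is \emph{available} at $s$ if $R(s,a)$ is defined. All actions available at a state belong to one player. For $a\in A_i$ we have $p^a\in O(s,i)$ iff $a$ is available at $s$.
\item The \emph{epistemic model} $\M=(W,f,\sim,V)$ has a finite non-empty set $W$ of worlds, a map $f:W\to S$, the valuation $V(w,i)=O(f(w),i)$, and equivalence relations $\sim_i$ such that $w\sim_iu$ implies $V(w,i)=V(u,i)$.
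\item The \emph{observation model} $\U$ gives each player an equivalence relation $\tot_i$ on $\Act$.
\end{itemize}
The worlds of the update $\M\otimes\U$ are the pairs $(w,a)$ with $a$ available at $f(w)$. We put $f(w,a)=R(f(w),a)$ and
\[
(w,a)\sim_i(u,b)\iff w\sim_iu,\quad a\tot_ib,\quad O(f(w,a),i)=O(f(u,b),i).
\]
The \emph{levels} of the run model are $\M_0=\M$ and $\M_{n+1}=\M_n\otimes\U$. We allow them to be empty.
\end{definition}

To treat the two kinds of bisimulation together, we use \emph{labelled models}. A labelled model is a finite set of labelled worlds with an equivalence relation $\sim_i$ for each player. The classes of $\sim_i$ are the \emph{information sets} of $i$. A \emph{bisimulation} relates only worlds with equal labels and satisfies the usual back and forth conditions for each $\sim_i$. Two models are \emph{bisimilar} if every world of either is bisimilar to a world of the other.

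Labelling a world $w$ by $(V(w,i))_{i\in\Ag}$ gives \emph{epistemic bisimulation}. Labelling it by $f(w)$ gives \emph{$\G$-bisimulation}. Since $f$ determines $V$, every $\G$-bisimulation is an epistemic bisimulation.

\begin{definition}[Type]
The \emph{type} of player $i$ at a world $w$ of a labelled model is the set of bisimilarity classes which meet her information set at $w$. The \emph{number of types} of the model is the number of pairs $(i,T)$ such that $T$ is the type of $i$ at some world. For a finite system, $t(n)$ and $t_\G(n)$ denote the numbers of types of $\M_n$ under epistemic bisimulation and under $\G$-bisimulation.
\end{definition}

The types are exactly the information sets of the bisimulation contraction, and bisimilar models have equally many. Two worlds are bisimilar iff they have the same label and the same type for every player. Under epistemic bisimulation the types also determine the label, because $V(\cdot,i)$ is constant on the information sets of $i$. So the contraction of $\M_n$ has between $t(n)/|\Ag|$ and $t(n)^{|\Ag|}$ worlds.

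\begin{definition}[Regularity]
A finite system is \emph{regular} if there is a $p\ge1$ such that $\M_n$ and $\M_{n+p}$ are epistemically bisimilar for all sufficiently large $n$. It is \emph{$\G$-regular} if the same holds for $\G$-bisimilarity.
\end{definition}

\section{Lower bounds on non-regular growth}\label{sec.gap}

\subsection{Knowledge of bounded depth}

In a labelled model, let $\tau_0(w)$ be the label of $w$, and put
\[
\sigma^i_k(w)=\{\tau_k(u)\mid u\sim_iw\},\qquad
\tau_{k+1}(w)=\bigl(\tau_0(w),(\sigma^i_k(w))_{i\in\Ag}\bigr).
\]
Let $t_k(\N)$ be the number of pairs $(i,\sigma^i_k(w))$ occurring in the model $\N$.

\begin{lemma}\label{lem.refine}
Let $\N$ be a non-empty labelled model with $t$ types.
\begin{enumerate}
\item For every $k$ we have $\min(k+1,t)\le t_k(\N)\le t$.
\item For $k\ge t$, two worlds of $\N$ are bisimilar iff they have the same value of $\tau_k$.
\end{enumerate}
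\end{lemma}

\begin{proof}
By induction on $k$, bisimilar worlds agree on $\tau_k$, and $\tau_{k+1}$ determines $\tau_k$. So the type of $i$ determines $\sigma^i_{k+1}$, which determines $\sigma^i_k$. Hence $1\le t_k\le t_{k+1}\le t$.

Suppose $t_k=t_{k+1}$. Then $\sigma^i_k$ and $\sigma^i_{k+1}$ induce the same partition of $\N$ for each $i$. Worlds which agree on $\tau_{k+1}$ therefore agree on every $\sigma^i_{k+1}$. This says that agreement on $\tau_{k+1}$ is a bisimulation. It thus coincides with bisimilarity, and $t_k=t_{k+1}=t$.

Consequently $t_k$ increases strictly until it reaches $t$, which proves (1). In particular $t_{t-1}=t_t$, so (2) holds for $k=t$, and hence for all larger $k$.
\end{proof}

Fix a finite system. Write $\tau^\G_k$ for $\tau_k$ under the labelling by states, and let $T_k(n)$ be the set of its values on $\M_n$. Note that $\tau_k^\G$ determines $\tau_k$ under the labelling by $V$. The number of possible values of $\tau^\G_k$ is at most $N_k$, where
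\[
N_0=|S|,\qquad N_{k+1}=|S|\cdot2^{|\Ag|N_k}.
\]

\begin{lemma}\label{lem.update}
The value $\tau^\G_k(w)$ and the action $a$ determine whether $(w,a)$ exists and, if so, the value $\tau^\G_k(w,a)$. The rule depends only on $\G$, $\U$ and $k$.
\end{lemma}

\begin{proof}
Existence and the state of $(w,a)$ are determined by $f(w)$ and $a$, which settles $k=0$. The set $\sigma^i_k(w,a)$ consists of the values $\tau^\G_k(u,b)$ such that $u\sim_iw$, the action $b\tot_ia$ is available at $f(u)$, and
\[
O(R(f(u),b),i)=O(R(f(w),a),i).
\]
By the induction hypothesis, the value $\tau^\G_k(u,b)$ and the conditions on $b$ depend on $u$ only through $\tau^\G_k(u)$. So $\sigma^i_k(w,a)$ is determined by $a$, $f(w)$ and $\sigma^i_k(w)$. This proves the claim for $k+1$.
\end{proof}

It follows that $T_k(n+1)$ is a fixed function of $T_k(n)$. The sequence $(T_k(n))_n$ is therefore eventually periodic, and each of its values occurs at some $n<2^{N_k}$. Using Lemma~\ref{lem.refine}(2) in a disjoint union, we also recover a fact shown by Li and Wang: $\G$-bisimilar worlds have $\G$-bisimilar successors under each available action.

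\subsection{Two gap theorems}

\begin{proposition}\label{prop.bounded}
A finite system is regular iff $t$ is bounded. It is $\G$-regular iff $t_\G$ is bounded.
\end{proposition}

\begin{proof}
The argument is the same for both labellings. Eventual periodicity clearly bounds the number of types. Conversely, suppose every level has at most $b$ types. The disjoint union of two levels has at most $2b$ types. By Lemma~\ref{lem.refine}(2), $T_{2b}(m)=T_{2b}(n)$ implies that $\M_m$ and $\M_n$ are bisimilar. Finally, $(T_{2b}(n))_n$ is eventually periodic.
\end{proof}

With a single player, a type is determined by the set of labels in the information set. So non-regularity requires at least two players.

\begin{theorem}\label{th.gap}
Let $d=|S|+|\Ag|$ and $c=\log^*(2d|S|)+2$. If a finite system is not regular, then for all $n$
\[
\max_{m\le n}t(m)\ \ge\ \log^*n-c.
\]
\end{theorem}

\begin{proof}
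Let $j=\log^*n-c$, and assume $j\ge1$. By Proposition~\ref{prop.bounded} some level $\M_r$ has at least $j$ types under the labelling by $V$. Lemma~\ref{lem.refine}(1) gives $t_{j-1}(\M_r)\ge j$. This number is determined by $T_j(r)$, and $T_j(r)=T_j(m)$ for some $m<2^{N_j}$. Hence $t(m)\ge t_{j-1}(\M_m)\ge j$.

It remains to check that $m\le n$. We have $N_{k+1}\le2^{dN_k}$ and $2d\le2^d$, so $2dN_{k+1}\le2^{2dN_k}$. By induction, $2dN_k\le\tow(k+c-2)$. Thus
\[
m<2^{N_j}\le\tow(j+c-1)=\tow(\log^*n-1)<n.\qedhere
\]
\end{proof}

Under $\G$-bisimulation the contraction of a level determines the contraction of the next one. This forces much faster growth.

\begin{theorem}\label{th.gapG}
If a finite system is not $\G$-regular, then for all $n$
\[
\max_{m\le n}t_\G(m)\ \ge\ \left(\frac{\log_2(n+1)}{|S|}\right)^{1/|\Ag|}.
\]
\end{theorem}

\begin{proof}
Let $b$ be the left-hand side. In each of $\M_0,\dots,\M_n$, number the types of each player by distinct elements of $\{1,\dots,b\}$. Give each world the \emph{code} in $S\times\{1,\dots,b\}^{\Ag}$ which lists its state and the numbers of its types.

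If two levels have the same set of codes, then equality of codes is a $\G$-bisimulation between them. Indeed, suppose $w$ and $u$ have the same code and $w\sim_iw'$. Some $u''$ in the level of $u$ has the code of $w'$. Player $i$ has the same type at $u''$ as at $u$, so some $u'\sim_iu$ is $\G$-bisimilar to $u''$. This $u'$ has the code of $w'$. The other direction is symmetric.

Since updates preserve $\G$-bisimilarity, two different levels with the same set of codes would make the system $\G$-regular. Therefore $n+1\le2^{|S|b^{|\Ag|}}$.
\end{proof}

\section{A game with iterated-logarithmic growth}\label{sec.main}

We now show that Theorem~\ref{th.gap} is sharp. We first turn automata on pairs of words into games, and then design the automaton.

\subsection{From automata to games}

\begin{definition}[Referee]
A \emph{referee} consists of finite non-empty alphabets $\Sigma_1,\Sigma_2$, a finite set $Q$ of states with an initial state $q_0$, non-empty sets $\Delta(q,a,b)\subseteq Q$ for $(q,a,b)\in Q\times\Sigma_1\times\Sigma_2$, a set $F\subseteq Q$, and two \emph{messages} $\lambda_1(q),\lambda_2(q)$ for each $q\in F$.
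\end{definition}

For words $x\in\Sigma_1^n$ and $y\in\Sigma_2^n$, let $\Delta(x,y)$ be the set of states reachable from $q_0$ by reading them in parallel. For each $q\in F$ take a new copy $\bar q$, and for $T\subseteq Q$ put $T^+=T\cup\{\bar q\mid q\in T\cap F\}$.

\begin{definition}[Refereed game]
Given a referee, let $E$ be the cyclic group of order $2|Q|$, and fix surjections $e_{q,a,b}:E\to\Delta(q,a,b)^+$. The \emph{refereed game} is the following finite system for players $1$ and $2$.
\begin{itemize}
\item $A_i=\{i\}\times\Sigma_i\times E$. So a move consists of a letter and an element of $E$, called a \emph{share}.
\item The states are those of $Q^+$ and those of $Q\times A_1$. At $q\in Q$, player 1 may play any $\alpha\in A_1$, which leads to $(q,\alpha)$. At $(q,(1,a,\beta))$, player 2 may play any $(2,b,\gamma)\in A_2$, which leads to $e_{q,a,b}(\beta+\gamma)$. The states $\bar q$ are terminal.
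\item At a non-terminal state the mover $i$ receives $\{p^\alpha\mid\alpha\in A_i\}$ and the other player receives $\emptyset$. At $\bar q$ player $i$ receives $\{\lambda_i(q)\}$. Messages are information pieces different from all $p^\alpha$.
\item The classes of $\tot_i$ are the singletons of $A_i$ and the set $A_{3-i}$.
\item The initial model has one world, with state $q_0$.
\end{itemize}
\end{definition}

For $n\ge1$, let $\B_n$ be the epistemic model whose worlds are the triples $(x_1,x_2,s)$ with $x_i\in\Sigma_i^n$ and $s\in\Delta(x_1,x_2)^+$. The state of such a world is $s$. Two worlds are $\sim_i$-related iff they agree on $x_i$ and on $O(s,i)$.

\begin{lemma}\label{lem.referee}
In a refereed game, $\M_{2n}$ is $\G$-bisimilar to $\B_n$ for every $n\ge1$. Moreover $t(0)=2$, and for every $n\ge0$ we have $t(2n+1)=2$ and $t_\G(2n+1)\le|A_1|\,t_\G(2n)$.
\end{lemma}

\begin{proof}
A world of $\M_{2n}$ is a play of $n$ rounds. Before its last move, the information received depends only on whose turn it is. So two plays are $\sim_i$-related iff player $i$ makes the same moves in both and receives the same information at the last state. Map each play to its two words of letters and its last state. This is a map into $\B_n$ which preserves states and both relations.

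Now take any world $(x_1,x_2,s)$ of $\B_n$ and any sequence of $n$ shares for one player. Choose a run of the referee on $(x_1,x_2)$ which ends in $s$, or in $q$ if $s=\bar q$. As the maps $e_{q,a,b}$ are surjective, we can choose the other player's shares round by round so that the play follows this run and ends in $s$. Hence our map is surjective and sends each information set onto an information set. Its graph is a $\G$-bisimulation.

Level $0$ and the odd levels are non-empty, and $V$ is constant on each of them. So each player has one epistemic type there. An information set of $\M_{2n+1}$ has the form $C\times\{\alpha\}$ for player 1 and $C\times A_1$ for player 2, where $C$ is a non-terminal information set of that player in $\M_{2n}$. Updates preserve $\G$-bisimilarity, so its type is determined by the type of $C$ and, for player 1, by $\alpha$.
\end{proof}

We shall count types in terms of graphs. Consider a finite bipartite graph with labelled edges, possibly parallel, and without isolated vertices. It defines a labelled model whose worlds are the edges. Two edges are $\sim_1$-related if they share their left end, and $\sim_2$-related if they share their right end. The information sets are then the vertices.

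Call a partition of the vertices \emph{stable} if each class lies on one side and the following holds. Whenever $v$ and $v'$ are in one class and $v$ has an edge into a class $B$, then $v'$ has an edge with the same label into $B$.

\begin{lemma}\label{lem.stable}
The partition of the vertices by side and type is the coarsest stable partition.
\end{lemma}

\begin{proof}
Bisimilar edges have the same label, and their corresponding ends have the same type. So the partition by type is stable. Given any stable partition, relate two edges if they have the same label and their corresponding ends lie in the same classes. By stability this is a bisimulation. Again by stability, two vertices in one class meet the same bisimilarity classes of edges.
\end{proof}

\subsection{Counters}

Let $\Gamma$ be the four-letter alphabet whose letters are bits, each either \emph{marked} or unmarked. For $\ell\ge1$, write the numbers $0,1,\dots,2^\ell-1$ one after another as binary numerals with $\ell$ digits. Put the least significant digit of each numeral first, and mark it. Repeating the result in both directions gives an infinite word $C_\ell$ of period
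\[
\pi(\ell)=\ell\,2^\ell.
\]
Fix a length $n\ge1$, and let $Z(\ell)\subseteq\Gamma^n$ be the set of all factors of $C_\ell$ of length $n$.

In this subsection and the next, $i,j,l$ denote positions. A \emph{span} is a pair $(i,j)$ with $1\le i<j\le n$, and its \emph{length} is $j-i$.

\begin{definition}
Let $x\in\Gamma^n$. A span $(i,j)$ is
\begin{itemize}
\item a \emph{block} of $x$ if $i$ and $j$ are consecutive marked positions; the bits of the block are those in $[i,j)$;
\item a \emph{cycle} of $x$ if it is made up of consecutive blocks, of which the first has only zeros and the last is the only one to have only ones;
\item \emph{correct} for $x$ if $[i,j)$ contains exactly one marked position, $(i,j]$ contains exactly one marked position $m$, and
\[
\text{the bits at $i$ and $j$ differ}\iff\text{all bits in $[m,j)$ are zero}.
\]
\end{itemize}
\end{definition}

None of these notions mentions $\ell$. This is what will allow one automaton to handle counters of all sizes.

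\begin{lemma}\label{lem.counter}
Let $\ell\ge1$.
\begin{enumerate}
\item The spans which are blocks of some word of $Z(\ell)$ are exactly those of length $\ell$. The spans which are cycles of some word of $Z(\ell)$ are exactly those of length $\pi(\ell)$.
\item All words of $Z(\ell)$ have at least two cycles iff $n\ge3\pi(\ell)$.
\item If $n>\ell$, then $x\in Z(\ell)$ iff every span of length $\ell$ is correct for $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a factor of $C_\ell$, the blocks lead from the start of a numeral to the start of the next. The cycles lead from the start of the numeral $0$ to the start of its next occurrence. Since $Z(\ell)$ contains all shifts, (1) follows. The first start of the numeral $0$ can be any $i\in\{1,\dots,\pi(\ell)\}$, and there are at least two cycles iff $i+2\pi(\ell)\le n$. This gives (2).

For (3), let $x\in Z(\ell)$ and $j=i+\ell$. The conditions on marks hold. Positions $i$ and $j$ carry corresponding digits of two numbers $N$ and $N+1$, taken modulo $2^\ell$, and $[m,j)$ carries the lower digits of $N+1$. An increment changes a digit iff all lower digits of the result are zero. So $(i,j)$ is correct.

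Conversely, suppose all spans of length $\ell$ are correct for $x$. The first $\ell$ letters of $x$ contain exactly one mark. Write them as $uv$, where $v$ begins at the mark. Let $N$ be the number whose upper $|u|$ digits are $u$ and whose lower $|v|$ digits represent $v-1$ modulo $2^{|v|}$. The numeral of $N$ ends with $u$ and the next numeral begins with $v$. So some $z\in Z(\ell)$ begins with $uv$.

Correctness of $(i,i+\ell)$ determines the letter at $i+\ell$ from the preceding $\ell$ letters: it is marked iff the letter at $i$ is, and its bit is then given by the displayed equivalence. By induction on positions, $x=z$.
\end{proof}

\subsection{A reversible test}

Define
\[
\ell_0=\ell_1=1,\qquad \ell_{k+1}=\pi(\ell_k)+\ell_{k-1},\qquad
\kappa(n)=\min\{k\ge1\mid n<3\pi(\ell_k)\}.
\]
Thus $\ell_2=3$, $\ell_3=25$ and $\ell_4=838\,860\,803$. For $k\ge1$ we have $2\ell_k\le\ell_{k+1}\le2\pi(\ell_k)$. We keep $n$ fixed and write $\kappa$ for $\kappa(n)$. Then
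\begin{equation}\label{eq.room}
n\ge3\pi(\ell_k)>\ell_{k+1}\qquad\text{whenever }1\le k<\kappa.
\end{equation}
For $1\le k\le\kappa$ put
\[
X_k=Z(\ell_k)\times Z(\ell_{k-1}).
\]
Note that the two components of an element of $X_k$ can be shifted independently.

\begin{definition}
For $y=(y',y'')$ and $x=(x',x'')$ in $\Gamma^n\times\Gamma^n$, write $y\prec x$ if all of the following hold.
\begin{description}
\item[(C1)] The word $y'$ has at least two cycles, and $x\notin X_1$.
\item[(C2)] Every block of $y'$ is correct for $x''$.
\item[(C3)] If $(i,j)$ is a cycle of $y'$ and $(j,l)$ is a block of $y''$, then $(i,l)$ is correct for $x'$.
\item[(C4)] Every block of $x''$ is correct for $y'$.
\item[(C5)] If $(i,l)$ is a block of $x'$, $i<j<l$, and one of the spans $(i,j)$ and $(j,l)$ is a cycle of $x''$, then the other is correct for $y''$.
\end{description}
For a set $X$, we write $X\prec x$ if $y\prec x$ for all $y\in X$, and $y\prec X$ if $y\prec x$ for all $x\in X$.
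\end{definition}

In (C2) and (C3) the pair $y$ is used to measure $x$. In (C4) and (C5) the roles are reversed.

Membership in $X_1$ says that both components are marked everywhere and have alternating bits. Blocks, cycles and correct spans are definable in first-order logic from the order of positions and the letters. So $y\prec x$ is expressed by one first-order sentence, independent of $n$, about the four words read in parallel. Every language definable in this logic is regular \citep{Buc60}. Hence \emph{one deterministic finite automaton recognises $\prec$ for all $n$}.

Let $o\in\Gamma^n\times\Gamma^n$ be the pair consisting of unmarked zeros only.

\begin{lemma}\label{lem.ends}
\leavevmode
\begin{enumerate}
\item The sets $X_1,\dots,X_\kappa$ are non-empty and pairwise disjoint, and none contains $o$.
\item There is no $x$ with $o\prec x$ or $x\prec o$.
\item There is no $x$ with $X_\kappa\prec x$ or $x\prec X_1$.
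\end{enumerate}
\end{lemma}

\begin{proof}
(1) Non-emptiness is clear. We have $n\ge\ell_k$ for all $k\le\kappa$, by \eqref{eq.room} and $\ell_1=1$. So a word of $Z(\ell_k)$ has exactly one mark among its first $\ell_k$ positions, which excludes $o$. If $1\le k'<k$, a word of $Z(\ell_{k'})$ has at least two marks there, since $\ell_k\ge2\ell_{k'}$.

(2) The relation $o\prec x$ violates (C1). If $x\prec o$, then $x'$ has a block by (C1). No span is correct for an unmarked word, so (C2) fails.

(3) By Lemma~\ref{lem.counter}(2), some element of $X_\kappa$ has a first component with fewer than two cycles. Both claims now follow from (C1).
\end{proof}

The next lemma is the heart of the construction. Each of two consecutive families determines the other exactly, whatever the length $n$.

\begin{lemma}\label{lem.key}
Let $1\le k<\kappa$. For all $x,y\in\Gamma^n\times\Gamma^n$,
\[
X_k\prec x\iff x\in X_{k+1},\qquad\qquad y\prec X_{k+1}\iff y\in X_k.
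\]
\end{lemma}

\begin{proof}
Put $p=\pi(\ell_k)$. By \eqref{eq.room}, Lemma~\ref{lem.counter}(3) applies to $\ell_{k-1}$, $\ell_k$ and $\ell_{k+1}$. We use it together with Lemma~\ref{lem.counter}(1) throughout.

First let $y\in X_k$ and $x\in X_{k+1}$, so that
\[
y''\in Z(\ell_{k-1}),\qquad y',x''\in Z(\ell_k),\qquad x'\in Z(\ell_{k+1}).
\]
Condition (C1) holds by Lemmas~\ref{lem.counter}(2) and~\ref{lem.ends}(1). The spans required to be correct in (C2) and (C4) have length $\ell_k$. Those in (C3) have length $p+\ell_{k-1}=\ell_{k+1}$, and those in (C5) have length $\ell_{k+1}-p=\ell_{k-1}$. In each case this is the right length for the word being tested. So $y\prec x$, which proves both implications from right to left.

Next suppose $X_k\prec x$. Every span of length $\ell_k$ is a block of some $y'\in Z(\ell_k)$, so (C2) gives $x''\in Z(\ell_k)$. Given a span $(i,l)$ of length $\ell_{k+1}$, put $j=i+p$. Choose $y'\in Z(\ell_k)$ with the cycle $(i,j)$, and $y''\in Z(\ell_{k-1})$ with the block $(j,l)$. By (C3), the span $(i,l)$ is correct for $x'$. Hence $x'\in Z(\ell_{k+1})$, and $x\in X_{k+1}$.

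Finally suppose $y\prec X_{k+1}$. In the same way, (C4) gives $y'\in Z(\ell_k)$. Given a span $(r,s)$ of length $\ell_{k-1}$, put
\[
(i,j,l)=\begin{cases}(r-p,\,r,\,s)&\text{if }r>p,\\ (r,\,s,\,s+p)&\text{if }r\le p.\end{cases}
\]
These positions lie in $\{1,\dots,n\}$, since in the second case $s+p\le2p+\ell_{k-1}\le3p\le n$. The span $(i,l)$ has length $\ell_{k+1}$, so it is a block of some $x'\in Z(\ell_{k+1})$. One of its two parts is $(r,s)$. The other has length $p$, so it is a cycle of some $x''\in Z(\ell_k)$. By (C5), the span $(r,s)$ is correct for $y''$. Hence $y''\in Z(\ell_{k-1})$, and $y\in X_k$.
\end{proof}

\subsection{Counting the types}

It remains to divide the words between the players. We use colours in $\mathbb{Z}_4$ to decide which word goes on which side of $\prec$. Let
\[
\Sigma_1=\Gamma\times\Gamma\times\{1,3\},\qquad\Sigma_2=\Gamma\times\Gamma\times\{0,2\}.
\]
The \emph{content} of a word $v\in\Sigma_1^n\cup\Sigma_2^n$ is the pair $\hat v\in\Gamma^n\times\Gamma^n$ formed by its first two components. Its \emph{colour} is the third component of its last letter. For $1\le k\le\kappa$ and $r\in\mathbb{Z}_4$, let
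\begin{align*}
Y_k&=\{v\mid v\text{ has colour }k\bmod4\text{ and }\hat v\in X_k\},\\
D_r&=\{v\mid v\text{ has colour }r\}\setminus(Y_1\cup\dots\cup Y_\kappa).
\end{align*}
By Lemma~\ref{lem.ends}(1), these $\kappa+4$ sets form a partition, and each $D_r$ contains a word with content $o$. We also put $Y_0=Y_{\kappa+1}=\emptyset$. The \emph{message} $\lambda(v)$ consists of the colour of $v$ and a bit which says whether $v\in Y_1$.

Define a bipartite graph $H_n$ with sides $\Sigma_1^n$ and $\Sigma_2^n$. Two words on opposite sides can be named $u$ and $v$ in exactly one way such that the colour of $v$ is the colour of $u$ plus one. We join them iff
\[
\hat u\prec\hat v\quad\text{\emph{fails}}.
\]
An edge is labelled by the messages of its left and right ends.

\begin{lemma}\label{lem.count}
The graph $H_n$ has no isolated vertices. Its partition by side and type is $Y_1,\dots,Y_\kappa,D_0,\dots,D_3$.
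\end{lemma}

\begin{proof}
Let $v$ be a vertex, and let $B$ be one of the listed classes on the opposite side. We claim that
\begin{equation}\label{eq.missing}
v\text{ has no neighbour in }B\iff B=Y_k\text{ and }v\in Y_{k-1}\cup Y_{k+1}\text{ for some }k.
\end{equation}
By Lemma~\ref{lem.ends}(2), a word with content $o$ is adjacent to the whole opposite side. This settles the case $B=D_r$, and shows that no vertex is isolated.

Let $B=Y_k$. The contents of the words of $B$ range over all of $X_k$, and $v$ has colour $k+1$ or $k-1$. In the first case, $v$ has no neighbour in $B$ iff $X_k\prec\hat v$. By Lemmas~\ref{lem.ends}(3) and~\ref{lem.key}, this holds iff $v\in Y_{k+1}$. In the second case, $v$ has no neighbour in $B$ iff $\hat v\prec X_k$. By the same lemmas, this holds iff $v\in Y_{k-1}$. So \eqref{eq.missing} is proved.

Messages are constant on the listed classes. By \eqref{eq.missing} the partition is therefore stable, and by Lemma~\ref{lem.stable} it refines the partition by type.

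Conversely, the type of a vertex determines its message. So $Y_1$ is a union of type classes, and so is the set of words of each colour. If $Y_k$ is a union of type classes, then by stability so is the set of words of colour $k+1$ without a neighbour in $Y_k$. By \eqref{eq.missing} this set is $Y_{k+1}$. Thus every $Y_k$, and hence every $D_r$, is a union of type classes.
\end{proof}

So $H_n$ contracts to a complete bipartite graph on $\kappa+4$ vertices, from which the edges of the path $Y_1,Y_2,\dots,Y_\kappa$ have been removed. This labelled graph depends on $n$ only through $\kappa(n)$.

\begin{theorem}\label{th.main}
There is a finite system with two players and a single initial world which is not regular and satisfies
\[
t(m)\le\log^*m+6\qquad\text{for all }m.
\]
More precisely, $t(2n)=\kappa(n)+6$ for $n\ge1$, and $t(m)=2$ for all other $m$. For $n,n'\ge1$, the levels $\M_{2n}$ and $\M_{2n'}$ are epistemically bisimilar iff $\kappa(n)=\kappa(n')$.
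\end{theorem}

\begin{proof}
The relation $\prec$, the colours and the messages can all be computed by finite automata. So there is a deterministic referee which, after reading a pair of non-empty words, is in $F$ iff the words are adjacent, and whose two messages are then those of the two words. Consider its refereed game.

By Lemma~\ref{lem.referee} it suffices to examine $\B_n$. Each player can tell terminal worlds from non-terminal ones, so $\B_n$ is the disjoint union of these two parts, and the parts share no label. The valuation is constant on the non-empty non-terminal part, which therefore contributes one type per player. The terminal part is the labelled model of $H_n$. By Lemma~\ref{lem.count} it contributes $\kappa(n)+4$ types. Hence $t(2n)=\kappa(n)+6$, and the contraction depends only on $\kappa(n)$. Since $\kappa$ is unbounded, the system is not regular.

Finally, $\ell_{k+1}\ge2^{\ell_k}$ gives $\ell_k\ge\tow(k-1)$ for $k\ge1$, and so $3\pi(\ell_k)>\tow(k)$. Taking $k=\log^*(2n)\ge1$ yields $\kappa(n)\le\log^*(2n)$.
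\end{proof}

Together with Theorem~\ref{th.gap}, this shows that the slowest unbounded growth of $\max_{m\le n}t(m)$ over finite systems is $\log^*n+O(1)$.

\begin{remark}
Li and Wang call $\U$ \emph{non-informative} if a player who confuses $w$ with $u$, but distinguishes $a$ from $b$, always receives different game information at $(w,a)$ and $(u,b)$. They prove that in this case, with a single initial world, the run model is isomorphic to the unravelled epistemic game tree. Our example can be brought into this class at the cost of a larger additive constant.

Tell each player her own action immediately after she has played it. Postpone the referee's transition to a third, forced move of player 1 in each round. The observation model is now non-informative, and the terminal part after $n$ rounds is unchanged. Among the unfinished plays of one length, having the same last action is an epistemic bisimulation. Indeed, the last action determines the valuation, and an unforced last move can be replaced by any alternative without the opponent noticing. So the unfinished plays contribute boundedly many types, and $t(m)\le\log^*m+O(1)$ still holds.
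\end{remark}

\section{A game with logarithmic growth under $\G$-bisimulation}\label{sec.state}

The game above is not $\G$-regular. By Theorem~\ref{th.gapG}, its levels grow much faster once the referee's states count as labels. We now show that logarithmic growth is possible under this finer labelling. Again the types arise from missing edges.

Let $\Sigma_1=\Sigma_2=\{0,1,2\}$, and call the non-zero letters \emph{ticks}. For a word $x$, let $h(x)$ be the word of the same length which has $1$ at the positions of the second, fourth, sixth, \dots\ ticks of $x$, and $0$ elsewhere. Let $\mu(x)$ record the parity of the number of ticks of $x$, and whether $x$ consists of ones only. Both $\mu(xa)$ and the last letter of $h(xa)$ are determined by $\mu(x)$ and $a$.

After reading $(x,y)$, the referee is in a state $(\mu(x),\mu(y),e)$, where $e\in\{0,1,2\}$ is its \emph{mode}. The mode is initially $0$ and may always stay as it is. It may change from $0$ to $1$ in a round in which the new letters of $y$ and $h(x)$ differ. It may change from $0$ to $2$ in a round in which the new letters of $x$ and $h(y)$ differ. There are no other changes, and $F=\emptyset$.

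\begin{theorem}\label{th.log}
This refereed game is not $\G$-regular, and it satisfies $t_\G(n)=O(\log n)$.
\end{theorem}

\begin{proof}
Let $n\ge6$. Under the labelling by states, $\B_n$ is the model of a bipartite graph with a copy of $\{0,1,2\}^n$ on each side. Between $x$ on the left and $y$ on the right there is always an edge of mode $0$. There is one of mode $1$ iff $y\ne h(x)$, and one of mode $2$ iff $x\ne h(y)$. The label of each edge also records $\mu(x)$ and $\mu(y)$. Thus, for a non-empty set $B$ of right vertices,
\begin{align}
x\text{ has no edge of mode $1$ into }B&\iff B=\{h(x)\},\label{eq.one}\\
x\text{ has no edge of mode $2$ into }B&\iff h(B)=\{x\}.\label{eq.two}
\end{align}
The same holds with the sides and the two modes exchanged.

Let $L=\lfloor\log_2n\rfloor+1$ and $z_k=h^k(1^n)$. The word $z_k$ has its ones at the multiples of $2^k$. So $z_0,\dots,z_L$ are distinct, $z_L=0^n$, and the set $J=\{z_0,\dots,z_L\}$ is closed under $h$.

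\emph{Lower bound.} On each side, $z_0$ is the only vertex of its type, because of $\mu$. If $z_k$ is the only vertex of its type on one side, then by \eqref{eq.two} and Lemma~\ref{lem.stable} so is $z_{k+1}$ on the other. Hence there are at least $2(L+1)$ types.

\emph{Upper bound.} Partition each side as follows. Each word of $J$ forms a class. Two words outside $J$ are in the same class if their numbers of ticks have the same parity and their images under $h$ are either equal or both outside $J$. There are at most $(L+1)+2(L+2)=3L+5$ classes on each side, and $\mu$ is constant on each class. We need two facts.
\begin{itemize}
\item[(a)] Every class outside $J$ contains a word with the letter $2$. Indeed, a word outside $J$ has a tick, and replacing that tick by $2$ does not change its class.
\item[(b)] If $h$ is constant on a class, then its value there lies in $J$. Only two classes have images outside $J$. The even one contains the words with ticks exactly at $\{1,3\}$ or at $\{1,5\}$. The odd one contains those with ticks exactly at $\{1,3,6\}$ or at $\{1,5,6\}$. So $h$ is constant on neither.
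\end{itemize}
Let $x$ and $x'$ be left vertices in one class, and let $B$ be a class on the right. If $B=\{h(x)\}$, then $h(x)\in J$ by (a), so $h(x')=h(x)$. If $h(B)=\{x\}$, then $x\in J$ by (b), so $x'=x$. By \eqref{eq.one} and \eqref{eq.two}, the edges from $x$ and from $x'$ into $B$ carry the same labels. The argument for right vertices is symmetric. So the partition is stable, and there are at most $6L+10$ types.

By Lemma~\ref{lem.referee}, we have $2L+2\le t_\G(2n)\le6L+10$, and the odd levels cost only a constant factor. The theorem follows.
\end{proof}

In this game $t(n)=2$ for all $n$, since no play ends. So a finite system can be regular without being $\G$-regular.

\section{Conclusions and future work}\label{sec.con}

The computation of runs from finite rules need not cycle, and we have determined how much of the hoped-for regularity survives. Modulo epistemic bisimulation, the levels must cycle if the largest number of information sets seen up to level $n$ falls arbitrarily far below $\log^*n$. The bound $\log^*n+6$ no longer forces a cycle, even for two players who start from a commonly known state and see their own moves.

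Two questions remain open.
\begin{itemize}
\item Under $\G$-bisimulation, the slowest unbounded growth for two players lies between $\Omega(\sqrt{\log n})$ and $O(\log n)$. The lower bound allows a bit of memory for every pair of types, whereas our example uses only a bounded amount per type. What is the true rate?
\item We have counted information sets. If one counts worlds, then under epistemic bisimulation our results place the slowest unbounded growth for two players between $\Omega(\log^*n)$ and $O((\log^*n)^2)$. Our construction relies on almost all pairs of types being compatible. Is the square necessary?
\end{itemize}

\end{document}
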